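# Mobility edge and Cizeau–Bouchaud mixed phase in the spectral tails of heavy-tailed random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric $N\times N$ matrices with a bounded diagonal and i.i.d. off-diagonal elements $v_{ij}/N^a$, where $v_{ij}$ has an even density with a power-law tail of index $\mu>1$. In the region $a\ge 1/2$, $1<a\mu<2$, we study the eigenvectors in a fixed energy window beyond the band. We prove that, with probability tending to one, they are all delocalized for $a<a_c=\frac{2}{1+\mu}$, while all but a vanishing fraction are localized for $a>a_c$. For all but a vanishing fraction, we also obtain the multifractal exponent of every order $q>0$. The level statistics is Poisson for $a>\max(a_c,1/2)$. For Lévy matrices with $1<\mu<2$ at energies of order $N^\kappa$, this gives a delocalized non-ergodic phase for $0<\kappa<\kappa_c=\frac{\mu-1}{\mu(\mu+1)}$. It is followed for $\kappa_c<\kappa<1-\frac1\mu$ by the mixed phase proposed by Cizeau and Bouchaud, where the inverse participation ratio stays positive although the $\ell^1$ norm diverges. For Wigner matrices with $2<\mu<4$, the states at fixed energies outside the semicircle undergo the transition at $\mu=3$.

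## I. Introduction

Eigenstates that are neither localized nor ergodic are central to the debates on Anderson and many-body localization, and random matrices are the setting where they can be controlled. The best understood example is the Gaussian Generalized-Rosenzweig-Porter (GRP) model [1], whose fractal phase is now established rigorously [2].

The oldest proposal is of a different nature. For Lévy matrices, Cizeau and Bouchaud [3] suggested a *mixed* phase, where $\sum_x\psi(x)^4$ remains positive while $\sum_x|\psi(x)|$ diverges. At fixed energies and for $1<\mu<2$, later work found delocalization instead [4–6], as in the bulk for $\mu>2$ [7]. A mobility edge at finite energy occurs for $\mu<1$ [5,8]. At the other end of the spectrum, for $\mu<4$, any fixed number of extreme eigenvalues is governed by the largest entries, with Poisson statistics and localized eigenvectors [9–11]. For the polynomially many states in between, a perturbative calculation [12] predicted that $N^{3/(2+\mu)}$ of them are localized when $1<\mu<2$. We know of no rigorous determination of this transition. Related localization results exist for the high-degree vertices of Erdős–Rényi graphs [13].

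Monthus [14] introduced the Lévy version of the GRP model, computed its level broadening within the Wigner–Weisskopf approximation, and concluded that its band realizes the mixed phase. Subsequent non-rigorous studies [15,16] agreed with the broadening, but found positive fractal dimensions in the band.

Here we prove that the mixed phase does exist in both models, and that it lies in the tails of the spectrum. We locate the mobility edge that bounds it, which differs from the prediction of [12], and we compute the multifractal exponents on both sides. No diagonal disorder is needed.

The proofs rest on two self-consistent inequalities, one bounding the spreading of eigenvectors from below and the other from above. They have the same fixed point. The tools we borrow are spectral averaging [17], Klopp's dilation argument for sign-indefinite randomness [18], delocalization via interlacing [19], the Gaussian representation of heavy-tailed quadratic forms [4], and a net argument for nearly sparse vectors [20].

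Section II defines the models and Section III states the results. Section IV controls the density of tail states. The lower and upper bounds on the spreading are derived in Sections V and VI. They are applied to the localized phase in Section VII and to the multifractal spectrum in Section VIII. Section IX specializes the results to three ensembles, and Section X concludes.

## II. Models and notations

### A. Lévy-GRP model

The matrix $H$ is real symmetric of size $N$. Its diagonal is deterministic with $|H_{ii}|\le W$. All estimates are uniform over such diagonals, so an independent random diagonal can be treated by conditioning. For $i<j$,

$$H_{ij}=\frac{v_{ij}}{N^a},\qquad p_{\rm off}(v)=p_{\rm off}(-v),\qquad \lim_{v\to\infty}v^{1+\mu}p_{\rm off}(v)=c_0\in(0,\infty), \tag{1}$$

where the $v_{ij}$ are independent with the $N$-independent density $p_{\rm off}$. Throughout,

$$\mu>1,\qquad a\ge\tfrac12,\qquad 1<a\mu<2. \tag{2}$$

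Thus $\mu<4$ and $a<2$. If $a=1/2$, then $\sigma^2=\mathbb E v_{ij}^2$ is finite. We fix a compact interval $I$ of positive length with

$$I\subset(E_*,\infty),\qquad E_*=\begin{cases}W& a>1/2,\\ W+2\sigma & a=1/2.\end{cases} \tag{3}$$

### B. Observables and exponents

The eigenvalues are $\lambda_1\le\dots\le\lambda_N$, with normalized eigenvectors $\psi_n$, and $\mathcal N(J)$ is the number of eigenvalues in $J$. The moments

$$Y_q(\psi)=\sum_x|\psi(x)|^{2q}=N^{(1-q)D(q)+o(1)}$$

define the dimensions $D(q)$. The mixed phase is characterized by $Y_2\ge{\rm const}>0$ together with $\Upsilon=Y_{1/2}\to\infty$. We set

$$\nu=\min(\mu,2),\qquad \beta=\frac{2(\nu-1)}{\nu},\qquad M=N^{2-a\mu},\qquad g=\frac{M}{N^a},$$

$$a_c=\frac2{1+\mu},\qquad D_*=\frac2\beta\max\big(2-a(1+\mu),\,0\big),\qquad \alpha=2a-(1-\beta)D_*. \tag{4}$$

Note that $0<\beta\le1$, $0\le D_*<1$ and $\max(1,g)=N^{\beta D_*/2}$. Also $a\ge1/\nu$, with equality only for $a=1/2$.

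An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. A property holds *for most states* if, for some $c>0$ and all large $N$, with probability at least $1-N^{-c}$ it holds for all but a fraction $N^{-c}$ of the eigenvectors with eigenvalue in $I$.

## III. Multifractal properties of the tail states

### A. Physical picture

This subsection is heuristic and is not used in the proofs. A level beyond the band comes from a pair of sites joined by an element of order one. There are about $M$ such pairs, so the level spacing is $\Delta\sim1/M$, and the pairs are coupled by typical elements $N^{-a}$. The broadening of [14], with $M$ levels instead of $N$, is given by $\Gamma^{\nu-1}\sim MN^{-a\nu}$. The number of resonances is then $\Gamma/\Delta\sim g^{2/\beta}$, which is large precisely for $a<a_c$.

Each eigenvector also leaks onto the $N$ non-resonant sites. These sites are too far in energy to delocalize it, but they are numerous enough to make $\Upsilon$ diverge.

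### B. Statement of the results

**Theorem 1.** *Assume (1)–(3), and fix $\varepsilon>0$ and $q>0$.*

*(i) W.o.p., $N^{-\varepsilon}M\le\mathcal N(I)\le N^\varepsilon M$, and every eigenvector with eigenvalue in $I$ satisfies*

$$\|\psi\|_\infty^2\le N^{-D_*+\varepsilon}. \tag{5}$$

*(ii) For most states,*

$$N^{-\varepsilon}\le\frac{Y_q(\psi)}{N^{(1-q)D_*}+N^{1-\alpha q}}\le N^{\varepsilon}. \tag{6}$$

In terms of dimensions, Eq. (6) reads

$$D(q)=\begin{cases}D_*& q> q_c,\\[2pt] \dfrac{1-\alpha q}{1-q}&0<q< q_c,\end{cases}\qquad q_c=\frac{1-D_*}{\alpha-D_*}. \tag{7}$$

For $a<a_c$ one has $0<D_*<1$, so this phase is delocalized and non-ergodic. The next theorem describes the other side.

**Theorem 2.** *Assume (1)–(3) and $a>a_c$. For an energy $E$, write $\eta_i=E-H_{ii}$.*

*(i) There is a constant $c>0$ such that $Y_2\ge c$ for most states.*

*(ii) If $a>1/2$, then for most states there are two sites $i,j$ such that, with $E$ the eigenvalue,*

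$$\psi(i)^2=\frac{\eta_j}{\eta_i+\eta_j}+o(1),\qquad \psi(j)^2=\frac{\eta_i}{\eta_i+\eta_j}+o(1). \tag{8}$$

*If $a>1$, then moreover $\Upsilon=|\psi(i)|+|\psi(j)|+o(1)$ for most states.*

*(iii) Let $a>1/2$, $E\in I$, and let $U$ be a fixed finite union of bounded intervals. The total variation distance between the law of $\mathcal N(E+U/M)$ and the Poisson law of mean*

$$\Lambda_N=|U|\,\frac{c_0}{N^2}\sum_{i<j}\frac{\eta_i+\eta_j}{(\eta_i\eta_j)^{1+\mu/2}}$$

*tends to zero.*

For $a_c<a<1$, the two theorems give $Y_2\ge c$ and $\Upsilon=N^{1-a+o(1)}$ for most states. This is the mixed phase.

## IV. Strong bonds and density of states

### A. Conventions

Put $\ell=\ln N$ and fix $E_0\in(E_*,\min I)$. The letters $K,K'$ denote $N$-independent compact intervals in $(E_0,\infty)$. The constants $c,C$ do not depend on $N$, and $\|\cdot\|$ is the Euclidean or operator norm.

We fix a sufficiently small $\delta>0$ and set $M'=MN^{\mu\delta}\le N$. We write $x\lesssim y$ if $x\le N^{C\delta}y$ for large $N$, with $C$ independent of $\delta$. Since $\delta$ is arbitrary, such bounds suffice for Theorem 1.

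The matrix $H^{(S)}$ is obtained by deleting the sites in $S$. For $i\in S$, the vector $h_i=(H_{xi})_{x\notin S}$ is independent of $H^{(S)}$. All these matrices almost surely have simple spectrum. Indeed, the discriminant is a polynomial in the off-diagonal elements, and it does not vanish on Jacobi matrices.

### B. Sums of heavy-tailed variables

**Lemma 1.** *Let $v$ consist of at most $N$ independent variables of density $p_{\rm off}$. Let $\phi$ be a fixed vector and $P$ a fixed orthogonal projection of rank at least $\ell^4$. Uniformly in $\phi$ and $P$:*

*(a) $\mathbb P(|\langle v,\phi\rangle|\ge c\|\phi\|_\nu)\ge c$.*

*(b) $\mathbb E|\langle v,\phi\rangle|\le C\ell\|\phi\|_\nu$ and $\mathbb E\|v\|\le C\ell N^{1/\nu}$.*

*(c) W.o.p., $\|Pv\|^2\ge w^{\beta-1}$, where $w=\max_xP_{xx}$.*

*Proof.* For small $t$, the characteristic function satisfies both $1-\hat p(t)\ge ct^2$ and $1-\hat p(t)\ge c\,\mathbb P(1\le|tv_1|\le2)\ge c|t|^\mu$. Also $|\hat p(t)|<1$ for $t\ne0$. Hence

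$$|\hat p(t)|\le e^{-c|t|^\nu}\qquad(|t|\le1). \tag{9}$$

For $\|\phi\|_\nu=1$ this gives $\mathbb E\cos\langle v,\phi\rangle\le e^{-c}$. Since $1-\cos x\le\min(x^2/2,2)$, (a) follows.

For (b), take $p=\nu-1/\ell$, so that $\mathbb E|v_1|^p\le C\ell$ and $\|\phi\|_p\le C\|\phi\|_\nu$. Averaging first over the signs,

$$\mathbb E|\langle v,\phi\rangle|^p\le\mathbb E\Big(\sum_xv_x^2\phi_x^2\Big)^{p/2}\le C\ell\|\phi\|_p^p.$$

The second inequality with $\phi_x=1$ bounds $\mathbb E\|v\|^p$.

For (c), let $u$ be a centered Gaussian vector of covariance $P$, and let $\tau=w^{1/\nu-1/2}/\ell$. Then

$$\mathbb E e^{-\tau^2\|Pv\|^2/2}=\mathbb E\prod_x\hat p(\tau u_x).$$

W.o.p., $\|u\|^2\ge\ell^4/2$ and $\|u\|_\infty\le\ell\sqrt w$. On this event $\tau|u_x|\le w^{1/\nu}\le1$, and

$$\sum_x|\tau u_x|^\nu\ge\tau^2\|u\|^2w^{(\nu-2)/\nu}\ge\ell^2/2.$$

By (9) the expectation is smaller than any power of $N$. So $\|Pv\|\ge1/\tau$ w.o.p., which implies (c). ∎

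### C. Decomposition of the matrix

Call a bond $e=\{i,j\}$ *strong* if $|H_{ij}|>N^{-\delta}$. *Clusters* are the connected components of the graph of strong bonds, including single sites. Write

$$H=\operatorname{diag}H+B+R,\qquad R=R_1+R_2.$$

Here $B$ contains the strong bonds, $R_1$ the elements of modulus at most $\theta=\ell N^{1/\mu-a}$, and $R_2$ those in between.

**Lemma 2.** *The following event $\Omega$ holds w.o.p.*

*(a) Clusters have at most $\ell$ sites, there are at most $CM'$ strong bonds, and all but $o(N)$ rows of $B+R_2$ vanish.*

*(b) $\|R_1\|_{\nu\to\nu}\le\ell^CN^{1/\nu-a}$, and $\|R_2\|_{p\to p}\le\ell N^{-\delta}$ for all $p\ge1$.*

*(c) $\|H-B\|\le E_0$.*

*Proof.* A bond is strong with probability at most $CM'/N^2\le N^{-1-c}$. Counting spanning trees, a connected set of $k$ sites exists with probability at most $Ne^kN^{-c(k-1)}$. The number of elements exceeding $\theta$ has mean $O(\ell^{-\mu})$ per row. Binomial tail bounds now give (a), and show that each row of $R_2$ has at most $\ell$ nonzero elements. The Schur test then bounds $R_2$.

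Split $R_1$ into $O(\ell)$ matrices $A_k$, where $A_0$ contains the elements with $|v_{ij}|\le1$ and $A_k$ those with $2^{k-1}<|v_{ij}|\le2^k$. Since $2^k\le2\ell N^{1/\mu}$, w.o.p. each row of $A_k$ has at most $d_k=N2^{-k\mu}\ell^7$ nonzero elements. So $\|A_k\|_{1\to1}\le2^kN^{-a}d_k$.

For a symmetric matrix $A$ with fixed moduli and independent signs, the matrix Rademacher bound [21] states that

$$\mathbb P(\|A\|\ge t)\le2N\exp\Big(-\frac{t^2}{2\max_i\sum_jA_{ij}^2}\Big).$$

Hence $\|A_k\|\le\ell\,2^kN^{-a}\sqrt{d_k}$ w.o.p. By Riesz–Thorin interpolation, for $\nu\le p\le2$,

$$\|A_k\|_{p\to p}\le\ell\,2^kN^{-a}d_k^{1/p}\le\ell^CN^{1/\nu-a}.$$

Summing over $k$ gives (b), and also (c) when $a>1/2$.

For $a=1/2$ we use Corollary 3.12 of [22]. It states that a symmetric matrix with independent symmetric entries bounded by $b$, and with row sums of variances at most $\sigma^2$, has norm at most $2(1+\epsilon)\sigma+t$ except with probability $Ne^{-t^2/(C_\epsilon b^2)}$, for $0<\epsilon\le1/2$. Apply it to $R$ with $b=N^{-\delta}$. ∎

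On $\Omega$, Hölder's inequality gives, for every vector $u$ and $1\le p\le\nu$,

$$\|Ru\|_p\le\ell^CN^{1/p-a}\|u\|_\nu+\ell N^{-\delta}\|u\|_p. \tag{10}$$

Set $\omega_e(\psi)=2|B_{ij}\psi(i)\psi(j)|$. On $\Omega$, every eigenvector with eigenvalue $\lambda\in K$ satisfies

$$\sum_e\omega_e(\psi)\ge\langle\psi,B\psi\rangle\ge\lambda-E_0\ge c. \tag{11}$$

The bounds on cluster sizes and on norms pass to principal submatrices, and so do (10) and (11).

### D. Tuning one bond into resonance

Fix $e=\{i,j\}$. Let $H_t$ be $H$ with $H_{ij}=H_{ji}$ replaced by $t$, and let $T_e(E)=\{t:\det(H_t-E)=0\}$. The density $\rho$ of $H_{ij}$ satisfies

$$\rho(t)=(c_0+o(1))N^{-a\mu}|t|^{-1-\mu}\quad\text{uniformly for }|t|>N^{-\delta}. \tag{12}$$

**Lemma 3.** *For almost every $E$, the set $T_e(E)$ has at most two points, and at each of them $H_t$ has a unique eigenvector $\pm\psi_{t,E}$ of energy $E$. For every measurable $f\ge0$ that is even in its last argument,*

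$$\mathbb E\sum_n2|\psi_n(i)\psi_n(j)|\,f(H,\lambda_n,\psi_n)=\mathbb E\int dE\sum_{t\in T_e(E)}\rho(t)\,f(H_t,E,\psi_{t,E}). \tag{13}$$

*Proof.* Condition on the other elements. The determinant is quadratic in $t$, with leading coefficient $-\det(H^{(e)}-E)$. Almost surely, $H_t$ has simple spectrum for all but finitely many $t$. This gives the first statement. The eigenvalue branches are analytic in $t$, with derivative $2\psi(i)\psi(j)$. Changing variables from $t$ to $E$ on each branch gives (13). ∎

By (12), $|t|\rho(t)\le CM'/N^2$ for strong values of $t$. Therefore, if each random function $F_e\ge0$ does not depend on the element of the bond $e$,

$$\mathbb E\sum_{\lambda_n\in J}\sum_e\omega_e(\psi_n)F_e(\lambda_n)\le CM'\int_JdE\,\max_e\mathbb EF_e(E). \tag{14}$$

The same bound holds for every principal submatrix.

### E. Density of states near the scale of the level spacing

**Proposition 4.** *(a) For $H$ and each principal submatrix, $\mathbb E\mathcal N(J)\le CM'|J|$ for every interval $J\subset K$ with $|J|\ge N^{-6}$.*

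*(b) W.o.p., $\mathcal N(J)\lesssim1+M|J|$ for all intervals $J\subset K$.*

*(c) Uniformly over intervals $J\subset K$ of length $N^\delta/M$, w.o.p. $\mathcal N(J)>\ell^5$.*

*Proof.* Write $\mathcal N=\mathcal N(J)$. Changing one bond is a perturbation with one positive and one negative eigenvalue, so it changes $\mathcal N$ by at most $2$. Apply (11) and (14), taking for $F_e$ the maximum of $\mathcal N^k$ over the value of the bond $e$:

$$\mathbb E\mathcal N^{k+1}\le CM'|J|\,\mathbb E(\mathcal N+2)^k+N^{k+1}\mathbb P(\Omega^c).$$

The case $k=0$ gives (a). For $|J|=1/M'$, induction bounds every moment by a constant. Markov's inequality and a union bound over a grid give (b).

For (c), choose $K'$ containing $K$ in its interior. Let $\Omega'$ be the intersection of $\Omega$ with the event (b) for $K'$. Split

$$G=(H-E)^{-1}=G_{\rm in}+G_{\rm out}$$

according to whether $|\lambda_n|\le E_0$ or not. On $\Omega'$, at most $\operatorname{rank}B\le CM'$ eigenvalues contribute to $G_{\rm out}$.

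Delete from $J$ the points within $N^{-2}$ of the spectrum, a set of measure $o(|J|)$. The average of $\operatorname{Tr}|G_{\rm out}|$ over the remaining points is $\lesssim M$. Indeed, there are $\lesssim1$ eigenvalues within distance $|J|$ of $J$, each contributing at most $C\ell/|J|$, and every dyadic range of larger distances contributes $\lesssim M$. Hence $\operatorname{Tr}|G_{\rm out}|=o(N)$ for at least half of the energies $E\in J$.

Fix such an $E$. All but $o(N)$ sites have $|G_{\rm out}|_{ii}=o(1)$ and carry at least half of their spectral weight in $[-E_0,E_0]$. For two such sites,

$$-C\le G_{ii},G_{jj}\le-c,\qquad|G_{ij}|\le C.$$

Adding $s$ to $H_{ij}$ multiplies $\det(H-E)$ by $(1+sG_{ij})^2-s^2G_{ii}G_{jj}$. This has a real root with

$$|s|=\big(|G_{ij}|+\sqrt{G_{ii}G_{jj}}\big)^{-1}\in[c,C].$$

Discarding the bonds that were already strong, we find at least $N^2/4$ bonds for which $T_e(E)$ contains a strong value $t$ with $\rho(t)\ge cN^{-a\mu}$.

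Now apply (13) with $f=\mathbf 1\{e\text{ strong},\ \lambda\in J,\ \mathcal N\le k+2\}$ and sum over $e$. On $\Omega$ we have $\sum_{e\ \rm strong}2|\psi(i)\psi(j)|\le\ell$. Hence

$$cN^\delta\,\mathbb P(\mathcal N\le k,\ \Omega')\le(k+2)\ell\,\mathbb P(\mathcal N\le k+2)+N^2\mathbb P(\Omega^c).$$

Starting from $k=\lfloor\ell^5\rfloor$, each iteration gains a factor $N^{-\delta/2}$, up to errors smaller than any power of $N$. Iterating any fixed number of times proves (c). ∎

## V. Lower bounds on the spreading of eigenvectors

### A. Closely spaced levels are delocalized

**Proposition 5.** *Fix $\gamma>0$ and let $k=\lceil\ell^5\rceil-1$. W.o.p., for every $n$ with $\lambda_{n+k}-\lambda_n\le N^{-a-\gamma+\delta}$,*

$$\|\psi_m\|_\infty^2\lesssim N^{-2\gamma/\beta}\qquad(n\le m\le n+k).$$

*Proof.* Fix an integer $L\ge1$ with $2\gamma(1-\beta)^L\le\delta$. For $|S|=r\le L$, let $P^S$ project onto the eigenvectors of $H^{(S)}$ with indices $n,\dots,n+k-r$. By interlacing, their eigenvalues lie in $[\lambda_n,\lambda_{n+k}]$. Put

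$$w_r=\max_{|S|=r}\max_xP^S_{xx}.$$

The projection $P^{S\cup x}$ is independent of $h_x$. Lemma 1(c) and a union bound over $n,S,x$ show that w.o.p., for all $|S|=r<L$ and $x\notin S$,

$$\|P^{S\cup x}h_x\|^2\ge N^{-2a}w_{r+1}^{\beta-1}.$$

Let $\psi$ be one of the eigenvectors defining $P^S$, with eigenvalue $\lambda$, and let $\psi'$ be $\psi$ with the site $x$ deleted. Then $\psi(x)h_x=(\lambda-H^{(S\cup x)})\psi'$. Projecting this equation gives

$$|\psi(x)|\,\|P^{S\cup x}h_x\|\le\lambda_{n+k}-\lambda_n.$$

Summing $\psi(x)^2$ over these at most $k+1$ eigenvectors yields the first self-consistent inequality,

$$w_r\le N^{-2\gamma+3\delta}\,w_{r+1}^{1-\beta}. \tag{15}$$

Since $w_L\le1$, iteration gives $w_0\le N^{(-2\gamma+4\delta)/\beta}$. ∎

*Proof of Theorem 1(i).* Cover $I$ by adjacent intervals of length $N^\delta/M$. Proposition 4 gives the bounds on $\mathcal N(I)$. It also places each eigenvalue of $I$ in a block of $k+1$ consecutive levels of width at most $N^\delta/M$. If $a<a_c$, Proposition 5 with $N^\gamma=g$ gives (5). Otherwise (5) is trivial. ∎

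### B. Background on the non-resonant sites

**Proposition 6.** *W.o.p., every eigenvector with eigenvalue in $I$ satisfies $|\psi(x)|\ge N^{-a-\delta}\|\psi\|_\nu$ on at least $N^{1-\delta}$ sites.*

*Proof.* There are $e^{o(N)}$ vectors $\phi$ with entries in $N^{-3}\mathbb Z\cap[-1,1]$ and at most $N^{1-\delta}$ nonzero entries. For each of them, the variables $(H\phi)(x)$ with $x\notin\operatorname{supp}\phi$ are independent. By Lemma 1(a), at least $cN$ of these variables have modulus at least $cN^{-a}\|\phi\|_\nu$, except with probability $e^{-cN}$. So w.o.p. this holds for all such $\phi$. We work on this event and on $\Omega$.

Suppose that $\psi$ violates the claim. Rounding its large entries toward zero, we can write $\psi/\|\psi\|_\nu=\phi+\chi$, with $\phi$ as above and $\|\chi\|_\infty\le N^{-a-\delta}$. Then

$$\|\chi\|_\nu\le N^{1/\nu-a-\delta},\qquad\|\phi\|_\nu\ge\tfrac12.$$

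For all but $o(N)$ sites $x\notin\operatorname{supp}\phi$, the row $x$ of $B+R_2$ vanishes. At those sites the eigenvalue equation reads

$$(H\phi)(x)=(\lambda-H_{xx})\chi(x)-(R_1\chi)(x).$$

Taking the $\nu$-norm over them gives $cN^{1/\nu-a}\le\ell^CN^{1/\nu-a-\delta}$, a contradiction. ∎

## VI. Upper bounds on the spreading of eigenvectors

### A. Reduction to the strong bonds

For a bond or a cluster $A$, let $\psi_A$ be the restriction of $\psi$ to $A$. Define

$$m_e=\min(\|\psi_e\|^{-1},N^3),\qquad Z_p(\psi)=\sum_e\omega_e\,m_e^{2-p}.$$

**Lemma 7.** *Work on $\Omega$. Let $\psi$ be an eigenvector of $H$, or of a principal submatrix, with eigenvalue in $K$. Let $\mathcal A$ be a union of clusters $\mathcal C$, each with $\|\psi_{\mathcal C}\|\ge N^{-3}$. For $1\le p\le\nu$,*

$$\|\psi_{\mathcal A}\|_p\le C\ell\Big[\Big(\sum_{e\subset\mathcal A}\omega_em_e^{2-p}\Big)^{1/p}+\|R\psi\|_p\Big]. \tag{16}$$

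*Consequently,*

$$\|\psi\|_p\le\ell^C\big(Z_p^{1/p}+N^{1/p-a}\|\psi\|_\nu\big),\qquad\|\psi\|_\nu^\nu\le\ell^CZ_\nu. \tag{17}$$

*Proof.* Let $y^p=\sum_{\mathcal C\subset\mathcal A}\|\psi_{\mathcal C}\|^p$. Take the scalar product of

$$(\lambda-\operatorname{diag}H)\psi=B\psi+R\psi$$

with $\sum_{\mathcal C\subset\mathcal A}\|\psi_{\mathcal C}\|^{p-2}\psi_{\mathcal C}$. The matrix $B$ is block diagonal over the clusters, and $\|\psi_{\mathcal C}\|^{-1}\le m_e$ for $e\subset\mathcal C$. Using Hölder's inequality on the last term,

$$(\lambda-W)y^p\le\sum_{e\subset\mathcal A}\omega_em_e^{2-p}+y^{p-1}\|R\psi\|_p.$$

Since clusters have at most $\ell$ sites, $\|\psi_{\mathcal A}\|_p\le\ell y$, and (16) follows.

Now let $\mathcal A$ contain all the admissible clusters, so that $\|\psi-\psi_{\mathcal A}\|_p\le N^{-2}$. Insert (10) in (16). This error and the last term of (10) are absorbed by the left side, which gives the first bound in (17).

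If $\nu<2$, then $a>1/\nu$, so for $p=\nu$ the term $N^{1/\nu-a}\|\psi\|_\nu$ is absorbed as well. If $\nu=2$, the second bound follows from (11). ∎

### B. Self-consistent bound for the cavity field

For $i\in S$, define

$$X_i^S(E)=\|(H^{(S)}-E)^{-1}h_i\|,\qquad\bar X_i^S=\min(X_i^S,N^3),$$

with $X_i^S=\infty$ on the spectrum of $H^{(S)}$. Let $e=\{i,j\}$. If $\lambda$ is not in the spectrum of $H^{(e)}$, an eigenvector of $H$ equals $-(H^{(e)}-\lambda)^{-1}(h_i\psi(i)+h_j\psi(j))$ outside $e$. In all cases, therefore,

$$m_e\le1+\bar X_i^e(\lambda)+\bar X_j^e(\lambda). \tag{18}$$

As a function of the energy, the right side does not depend on $H_{ij}$. For the matrix $H^{(S)}$, the same bound holds with $S\cup e$ in place of $e$. Put

$$\xi(K)=\sup_{E\in K}\ \max_{S}\ \max_{i\in S}\ \mathbb E\bar X_i^S(E).$$

By (14), (18) and Jensen's inequality, $H$ and all its principal submatrices satisfy

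$$\mathbb E\sum_{\lambda_n\in J}Z_p(\psi_n)\le CM'|J|\,(1+\xi(K))^{2-p}\qquad(J\subset K,\ 1\le p\le2). \tag{19}$$

**Proposition 8.** *For every $K$, one has $1+\xi(K)\lesssim N^{D_*/2}$. If $a>a_c$, then uniformly in $S$, $i$ and $E\in K$,*

$$X_i^S(E)\le C\|h_i\|+X',\qquad\text{with}\quad\mathbb E\min(X',N^3)\lesssim g. \tag{20}$$

*Proof.* Choose $K'$ containing $K$ in its interior, and let $(\lambda_n,\psi_n)$ be the eigenpairs of $H^{(S)}$. The spectral decomposition gives $X_i^S\le C\|h_i\|+X'$, with

$$X'=\sum_{\lambda_n\in K'}\frac{|\langle h_i,\psi_n\rangle|}{|\lambda_n-E|}$$

and $X'=\infty$ if $E$ is an eigenvalue.

Let $J\subset K'$ be an interval with $|J|\ge N^{-6}$. We use the independence of $h_i$ with Lemma 1(b), then Hölder's inequality, and then (17), (19) and Proposition 4(a):

$$\begin{aligned}\mathbb E\sum_{\lambda_n\in J}|\langle h_i,\psi_n\rangle|&\le C\ell N^{-a}\Big(\mathbb E\sum_{\lambda_n\in J}\|\psi_n\|_\nu^\nu\Big)^{1/\nu}\big(\mathbb E\mathcal N(J)\big)^{1-1/\nu}\\&\le\ell^CN^{-a}M'|J|\,(1+\xi(K'))^{1-\beta}.\end{aligned}$$

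Here $(2-\nu)/\nu=1-\beta$, and the contribution of $\Omega^c$ is smaller than any power of $N$.

An eigenvalue lies within $N^{-6}$ of $E$ with probability $O(N^{-5})$. This event contributes $O(N^{-2})\le Cg$ to $\mathbb E\min(X',N^3)$. Summing the last display over the $O(\ell)$ dyadic ranges of larger distances gives

$$\mathbb E\min(X',N^3)\le\ell^CN^{\mu\delta}g\,(1+\xi(K'))^{1-\beta}. \tag{21}$$

Since $\mathbb E\|h_i\|\le C\ell$ and $\mu<4$, we obtain the second self-consistent inequality,

$$1+\xi(K)\le N^{5\delta+\beta D_*/2}\,(1+\xi(K'))^{1-\beta}. \tag{22}$$

Iterate it along $L$ nested intervals, where $4(1-\beta)^L\le\delta$, and use $\xi\le N^3$ on the last one. This proves the first claim. For $D_*=0$, inserting that claim into (21) gives (20). ∎

We will use the following consequence of Markov's inequality and of $\mathcal N(I)\gtrsim M$. If $F\ge0$ and $\mathbb E\big[\mathbf 1_\Omega\sum_{\lambda_n\in I}F(\psi_n)\big]\lesssim Mu$, then $F\lesssim u$ for most states. In particular, (19) and Proposition 8 show that for each $p\in[1,2]$,

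$$Z_p\lesssim N^{(1-p/2)D_*}\quad\text{for most states}. \tag{23}$$

## VII. Localized phase $a>a_c$

This section proves Theorem 2.

### A. Localization on a strong bond

Suppose first that $a>1/2$, and put $c_1=\frac13\min\big(a-\frac1\nu,\ a(1+\mu)-2\big)>0$. Call $e=\{i,j\}$ *quiet at $E$* if

$$X_i^e(E),\ X_j^e(E),\ \|h_i\|,\ \|h_j\|\ \le N^{-c_1}.$$

This property does not depend on $H_{ij}$. By (20) and Lemma 1(b), it fails with probability $\lesssim N^{-2c_1}$, uniformly for $E\in K$. So (11) and (14) give, for $J\subset K$ with $|J|\ge N^{-6}$,

$$\mathbb E\,\#\{\lambda_n\in J:\text{ no bond is quiet at }\lambda_n\}\lesssim M|J|N^{-2c_1}. \tag{24}$$

With $h=(h_i,h_j)$, the Schur complement of $H_t-E$ on $e$ is

$$\mathcal S(t,E)=\begin{pmatrix}-\eta_i&t\\t&-\eta_j\end{pmatrix}-h^T(H^{(e)}-E)^{-1}h.$$

If $e$ is quiet at $E$, the last term is $O(N^{-2c_1})$. Then $T_e(E)$ consists of exactly two points $\pm\sqrt{\eta_i\eta_j}+o(1)$. Each corresponding eigenvector has norm $O(N^{-c_1})$ outside $e$, and its restriction to $e$ is a null vector of $\mathcal S$. It therefore satisfies (8). In particular, at most one bond is quiet at a given eigenvalue. Taking $J=I$ in (24) proves (8) for most states, and hence Theorem 2(i) for $a>1/2$.

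If $a=1/2>a_c$, then $\mu>3$, so $v_{ij}^2$ has a finite moment of order $3/2$. The von Bahr–Esseen inequality gives $\mathbb P(\|h_i\|>2\sigma)\le CN^{-1/2}$. By (20), there is a constant $C_1$ such that $X_i^e+X_j^e>C_1$ has probability $\lesssim N^{-1/2}+g$. As in (24), most states then have a bond with $X_i^e+X_j^e\le C_1$ at their eigenvalue. By (18), this bond has $\|\psi_e\|\ge1/(1+C_1)$, which completes the proof of Theorem 2(i).

### B. Summable eigenvectors for $a>1$

Let $\psi$ have a quiet bond, let $\mathcal C_0$ be the cluster containing it, and put $\chi=\psi-\psi_{\mathcal C_0}$. We show that

$$\|\chi\|_1\lesssim N^{1-a}\quad\text{for most states}. \tag{25}$$

Since $a>1$, Eq. (10) gives $\|R\|_{1\to1}\le N^{-c}$. Apply (16) with $p=1$ to the admissible clusters other than $\mathcal C_0$, and absorb $\|R\chi\|_1$:

$$\|\chi\|_1\le CN^{-2}+C\ell\Big[\sum_{e\not\subset\mathcal C_0}\omega_em_e+\sum_{x\in\mathcal C_0}\sum_z|R_{xz}|\Big].$$

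The strong bonds in the first sum have $m_e\ge2$, so (18) gives $m_e\le2(\bar X_i^e+\bar X_j^e)$. By (14) and (20), the expected total of this sum over the states in $I$ is

$$\lesssim M\xi(I)\lesssim M(N^{1/\nu-a}+g)\lesssim MN^{1-a}.$$

For the second sum, $\sum_n\|(\psi_n)_{\mathcal C}\|^2=|\mathcal C|$ shows that a cluster serves as $\mathcal C_0$ for at most $2\ell$ states. The total over states is thus at most $2\ell\sum_{x,y,z}\mathbf 1\{B_{xy}\ne0\}|R_{xz}|$. The terms with $y=z$ vanish, and in the others the two factors are independent. So the expectation is again $\lesssim MN^{1-a}$.

This proves (25). The sites of $\mathcal C_0$ outside the quiet bond contribute $O(\ell N^{-c_1})$ to $\Upsilon$, and Theorem 2(ii) follows.

### C. Poisson statistics

Let $J=E+U/M$ with $|U|>0$, write $\mathcal N=\mathcal N(J)$, and let $|f|\le1$. By (24) and the uniqueness of the quiet bond,

$$\mathbb E[\mathcal Nf(\mathcal N)]=\sum_e\mathbb E\sum_{\lambda_n\in J}\mathbf 1\{e\text{ quiet at }\lambda_n\}f(\mathcal N)+o(1).$$

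Let $\mathcal N_t$ be the count for $H_t$. By (13), the sum equals

$$\sum_e\mathbb E\int_JdE'\,\mathbf 1\{e\text{ quiet at }E'\}\sum_{t\in T_e(E')}\frac{\rho(t)}{2|\psi_{t,E'}(i)\psi_{t,E'}(j)|}\,f(\mathcal N_t). \tag{26}$$

By (8) and (12), the two coefficients of $f$ add up to

$$(c_0+o(1))\,N^{-a\mu}\,\frac{\eta_i+\eta_j}{(\eta_i\eta_j)^{1+\mu/2}}.$$

Integrating this expression over $J$ and summing over $e$ gives $\Lambda_N+o(1)$, which is bounded. At the cost of an error $o(1)$, we may therefore assume in (26) that $e$ is also quiet at each endpoint $y$ of $J$, and that $e$ is not strong in the original matrix.

The number of eigenvalues of $H_t$ below $y$ equals that of $H^{(e)}$ plus the number of negative eigenvalues of $\mathcal S(t,y)$. For the original bond, $\mathcal S$ is negative definite at every endpoint. For $t\in T_e(E')$, the matrix $\mathcal S(t,E')$ has eigenvalues $0$ and $-\eta_i-\eta_j+o(1)$, and the resolvent identity gives

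$$\mathcal S(t,y)-\mathcal S(t,E')=-(y-E')\big(\mathbb 1+O(N^{-2c_1})\big).$$

So $\mathcal S(t,y)$ has one negative eigenvalue for $y<E'$ and two for $y>E'$. Hence $\mathcal N_t=\mathcal N+1$, and uniformly in $|f|\le1$,

$$\mathbb E[\mathcal Nf(\mathcal N)]=\Lambda_N\,\mathbb Ef(\mathcal N+1)+o(1).$$

For every set $A$ of integers, the Stein equation

$$\Lambda f(k+1)-kf(k)=\mathbf 1_A(k)-\operatorname{Poisson}_\Lambda(A)$$

has a solution with $|f|\le1$ [23]. This proves Theorem 2(iii). ∎

## VIII. Multifractal spectrum in both phases

We now prove Theorem 1(ii).

### A. Upper bound

By (17) and (23), most states satisfy

$$Y_{\nu/2}\lesssim N^{(1-\nu/2)D_*},\qquad\text{that is,}\qquad\|\psi\|_\nu\lesssim N^{(1-\beta)D_*/2}. \tag{27}$$

We distinguish four ranges of $q$.

1. For $q\ge1$, Eq. (5) gives $Y_q\le\|\psi\|_\infty^{2q-2}\lesssim N^{(1-q)D_*}$.
2. For $\nu/2\le q\le1$, Hölder's inequality between (27) and $Y_1=1$ gives the same bound.
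3. For $1/2\le q\le\nu/2$, we use (17) and (23) with $p=2q$, together with (27). They give $Y_q\lesssim N^{(1-q)D_*}+N^{1-\alpha q}$.
4. For $q<1/2$, we use $Y_q(u)\le N^{1-2q}\|u\|_1^{2q}$ as follows.

If $a\le1$, then $\alpha+D_*\le2$, because this sum equals $2a$ when $D_*=0$ and $2(2-a\mu)$ otherwise. The third range then gives $\|\psi\|_1\lesssim N^{1-\alpha/2}$, and so $Y_q\lesssim N^{1-\alpha q}$.

If $a>1$, then $D_*=0$ and $\alpha=2a$. Equation (25) gives $Y_q\le\ell+Y_q(\chi)\lesssim1+N^{1-2aq}$.

### B. Lower bound

For $q\le1$, Eq. (5) gives $Y_q\ge\|\psi\|_\infty^{2q-2}\gtrsim N^{(1-q)D_*}$. In particular, $\|\psi\|_\nu\gtrsim N^{(1-\beta)D_*/2}$. Proposition 6 then gives $Y_q\gtrsim N^{1-\alpha q}$ for every $q>0$.

It remains to show that $Y_q\gtrsim N^{(1-q)D_*}$ for $q>1$. By (23), we can choose $s=N^{-D_*/2-C\delta}$ such that $sZ_1=o(1)$ for most states. Let $\phi$ be the restriction of $\psi$ to the clusters with $\|\psi_{\mathcal C}\|>s$. The bonds in the other clusters have $m_e\ge1/s$, so (11) gives

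$$c\le\langle\psi,B\psi\rangle\le sZ_1+\|\phi\|\,\|B\psi\|.$$

Since $\|B\psi\|\le\lambda+E_0$, it follows that $\|\phi\|\ge c$. Therefore

$$Y_q\ge\ell^{1-q}\sum_{\mathcal C}\|\psi_{\mathcal C}\|^{2q}\ge\ell^{1-q}s^{2q-2}\|\phi\|^2\gtrsim N^{(1-q)D_*}.\qquad∎$$

## IX. Application to three ensembles

### A. Lévy-GRP model for $1<\mu<2$

The region $1/\mu<a<1$ studied in [14] is divided by the line $a_c=2/(1+\mu)$. For $a<a_c$, the out-of-band states are delocalized, and (7) holds for most of them with

$$D_*=\frac{\mu\,(2-a(1+\mu))}{\mu-1},\qquad q_c=\frac{1+\mu}{4}.$$

For $a_c<a<1$, most of them are mixed. They have $D(q)=\frac{1-2aq}{1-q}$ up to $q_c=\frac1{2a}>\frac12$, and $D(q)=0$ beyond. For $q\le1/2$, this is the expression proposed in [14] for the band.

Typical states of the band itself are not mixed. All but $o(N)$ eigenvalues lie in $[-E_0,E_0]$, so all but $o(N)$ belong to blocks of $\lceil\ell^5\rceil$ consecutive levels of width at most $N^{-1+\delta}$. Proposition 5 with $\gamma=1-a$ gives $\|\psi\|_\infty^2\lesssim N^{-\mu(1-a)/(\mu-1)}$ for these states, in line with the objection of [15,16].

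### B. Lévy matrices for $1<\mu<2$

Let $\mathcal L_{ij}=v_{ij}/N^{1/\mu}$ for all $i\le j$. Consider the energies in $N^\kappa I$, with $I\subset(0,\infty)$ and $0<\kappa<1/\mu$. The matrix $N^{-\kappa}\mathcal L$ has the form (1) with $a=1/\mu+\kappa$. Its diagonal is bounded by $N^{-\kappa/2}$ except with probability $O(N^{-\kappa\mu/2})$. Theorems 1 and 2 thus apply, and the mobility edge has the exponent

$$\kappa_c=\frac{\mu-1}{\mu(\mu+1)}.$$

Most states behave as follows.

| Energy exponent | Phase | $Y_2$ | $\Upsilon$ |
|---|---|---|---|
| $0<\kappa<\kappa_c$ | delocalized non-ergodic | $N^{-(1-\kappa/\kappa_c)+o(1)}$ | $N^{1-\alpha/2+o(1)}$ |
| $\kappa_c<\kappa<1-\frac1\mu$ | mixed | $\frac12+o(1)$ | $N^{1-1/\mu-\kappa+o(1)}$ |
| $1-\frac1\mu<\kappa<\frac1\mu$ | localized and summable | $\frac12+o(1)$ | $\sqrt2+o(1)$ |

A window at the mobility edge contains $N^{2/(1+\mu)+o(1)}$ levels. The larger number $N^{3/(2+\mu)}$ predicted in [12] corresponds to $\kappa=\frac{\mu-1}{\mu(\mu+2)}<\kappa_c$. By Theorem 1(i), every state in a window with $\kappa$ between these two values is delocalized.

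### C. Wigner matrices for $2<\mu<4$

Take $H_{ij}=v_{ij}/\sqrt N$ for all $i\le j$. The diagonal tends uniformly to zero outside an event of probability $O(N^{-c})$, so any window $I\subset(2\sigma,\infty)$ is allowed. It contains $N^{2-\mu/2+o(1)}$ outliers. Here $\alpha=1$, and most of these states have

$$D(q)=1\quad(0<q<1),\qquad D(q)=\max(3-\mu,0)\quad(q>1).$$

For $\mu<3$ all states in the window are delocalized, while for $\mu>3$ most have $Y_2\ge c$.

## X. Conclusions

For the heavy-tailed matrices (1)–(2), we have shown that the states in a fixed window beyond the band are governed by the ratio $g=N^{2-a(1+\mu)}$ between a typical matrix element and the level spacing. When $g$ grows as a power of $N$, all of them are delocalized. When $g$ decays as a power of $N$, most are localized. The two inequalities (15) and (22) show that the Wigner–Weisskopf count $g^{2/\beta}$ has the exact exponent of the participation number in the delocalized phase. The mixed phase is possible because only $M\ll N$ levels can resonate, whereas all $N$ sites contribute to $\Upsilon$.

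Three questions remain open: the level statistics for $a\le a_c$, the structure of the transition beyond the precision $N^{o(1)}$, and whether the exceptional states allowed by Theorem 2 are also localized.
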